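# Convergence of Pseudo-perturbation-based Broadcast Control for Nonsmooth Minimum-type Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-perturbation-based broadcast control (PBC) law coordinates many agents through one common signal. Its convergence theorem requires a $C^2$ objective, whereas the objectives for coverage, formation selection, and optimal assignment are nondifferentiable minima of smooth functions. This paper extends the theorem to minima of compact families of $C^1$ functions, without smoothing the objective or adding noise. We assume a quadratic growth condition, that the stationary values contain no interval, and that the gains decay regularly. The admissible gains include all power laws $a(t)\asymp t^{-a_p}$, $c(t)\asymp t^{-c_p}$ with $0<c_p<a_p\le1$. For every initial state and every finite number of virtual actions, with probability 1, the objective value converges and the state approaches the set where zero is a limit of gradients. For assignment and for rendezvous with realizable formations, run without a workspace barrier, the objective tends to its global minimum. The mean update can point uphill at a kink, so the proof uses an entropy estimate to show that this bias vanishes on time average away from the stationary set.

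*Key words:* Broadcast control; Multi-agent systems; Nonsmooth optimization; Stochastic approximation.

## 1 Introduction

Teams of robots or vehicles are often asked to spread over a region, assemble into a formation, or occupy a set of targets. Each task can be posed as the minimization of a function $J$ of the joint state. For a large team, it is attractive to let a supervisor send one common signal instead of individual commands.

The broadcast control (BC) law of Azuma, Yoshimura, and Sugie [2] does this by adapting simultaneous perturbation stochastic approximation (SPSA) [3]. Ito, Kamal, Yoshimura, and Azuma [1] replaced its physical trial move by $K$ virtual ones. Their main theorem shows that the resulting PBC law approaches the stationary points of $J$ with probability 1, provided that $J$ is $C^2$.

This assumption excludes tasks that involve a choice, such as the nearest agent, the best formation, or the best matching. In particular, it excludes both objectives simulated in [1]. The log-sum-exp approximation suggested there changes the objective and can have stationary points at which the task is not achieved. Nor does the standard proof extend: near a kink, the mean of the PBC gradient estimate need not be close to any generalized gradient.

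This paper proves convergence of the unmodified law for such objectives. Table 1 compares the two theorems. Both require a growth condition and a condition on the stationary set, stated below.

**Table 1.** Scope of the convergence theorems.

| | Ito et al. [1] | This paper |
|---|---|---|
| Objective | $C^2$ | minimum of a compact $C^1$ family |
| Power-law gains, $0<c_p<a_p\le 1$ | $2a_p-2c_p>1$ and $a_p+2c_p>1$ | no further restriction |
| Optimal assignment, selection among realizable formations | not covered | global minimum (without barrier) |
| Coverage of sample points | not covered | limit points inside the workspace are centroidal |

Several lines of work are close to this one. One-sided randomized differences were analyzed for smooth functions in [4], and SPSA was studied for nondifferentiable convex functions in [5]. For nonsmooth nonconvex functions, the methods in [6, 7, 8] use Gaussian or spherical perturbations, whose mean update is the gradient of a smoothed objective. Sign perturbations lack this property. The derivative-free method in [9] reaches Clarke stationary points using directions that are dense in the sphere. For subgradient methods, avoidance of sharply repulsive kinks is proved in [10] under a density-type condition on the noise, and it can fail under bounded noise [11]. To our knowledge, none of the published results covers the present setting, in which only exact function values and finitely many sign vectors are available.

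Section 2 recalls the PBC law and its convergence theorem. Section 3 states the new results, Section 4 illustrates them with two examples, and Section 5 concludes. All proofs are in the appendices.

**Notation:** The gradient of a scalar function $f$, or the Jacobian of a vector function $f$, is $\partial_xf$ or $\partial f$. For a locally Lipschitz $J$, the set $\partial^*J(x)$ consists of all limits of $\partial_xJ(x^k)$ along differentiability points $x^k\to x$. It is nonempty and compact, its graph is closed, and its convex hull is the Clarke subdifferential. The orthogonal projection onto a subspace $W$ is $\Pi_W$, and $e_i$ is the $i$-th coordinate vector.

## 2 Problem setting via review of the PBC

### 2.1 Target systems and the main problem

Consider $N$ agents in $\mathbb R^n$ with dynamics
$$x_i(t+1)=x_i(t)+u_i(t),\qquad t=0,1,\dots\tag{1}$$
Put $d:=nN$, and let $x(t)\in\mathbb R^d$ be the joint state. The agents run the same local controller, receive the same signal, and do not communicate with each other.

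**Main problem** [1]**:** Under these restrictions, achieve
$$\lim_{t\to\infty}J(x(t))=\min_xJ(x).\tag{2}$$
In [1], convergence to stationary points is accepted as an approximate solution.

### 2.2 Review of the PBC law

Let $\sigma^{(k)}(t)$, $k=1,\dots,K$, $t\ge0$, be independent and uniform on $\{-1,1\}^d$. Agent $i$ generates the block $\sigma_i^{(k)}(t)$ and reports it with its state. Given positive gains $a(t)$ and $c(t)$, the broadcast signal and the inputs are
$$\nu^{(k)}(t)=J\big(x(t)+c(t)\sigma^{(k)}(t)\big)-J(x(t)),\qquad u_i(t)=-\frac{a(t)}{K}\sum_{k=1}^K\frac{\nu^{(k)}(t)}{c(t)}\sigma_i^{(k)}(t).\tag{3}$$
Writing $\delta_c(x,u):=(J(x+cu)-J(x))/c$, we obtain the closed loop
$$x(t+1)=x(t)-a(t)g(t),\qquad g(t):=\frac1K\sum_{k=1}^K\delta_{c(t)}\big(x(t),\sigma^{(k)}(t)\big)\,\sigma^{(k)}(t).\tag{4}$$
In [1], a task objective $J_{\rm obj}$ is combined with a workspace barrier:
$$J(x)=\rho(\|x\|)J_{\rm obj}(x)+(1-\rho(\|x\|))\|x\|^2,\tag{5}$$
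where $\rho=1$ on $[0,l_1]$ and $\rho=0$ on $[l_2,\infty)$, with $0<l_1<l_2$.

**Theorem 1 (Smooth objectives [1]).** *For every $K\ge1$, the state approaches $\{x:\partial_xJ(x)=0\}$ with probability 1 under the following conditions.*

- *(c1) $J$ has the form (5), and $J$ and $J_{\rm obj}$ are nonnegative and $C^2$.*
- *(c2) The flow $\dot z=-\partial_zJ(z)$ has an asymptotically stable equilibrium, and its compact connected internally chain transitive invariant sets consist of stationary points.*
- *(c3') $a(t)\to0$, $c(t)\to0$, $\sum a(t)=\infty$, $\sum(a(t)/c(t))^2<\infty$, and $\sum a(t)c(t)^2<\infty$.*

**Remark 1.** The conclusion is worded in [1] as convergence to a sample-path-dependent solution. The underlying argument through chain transitive sets [12] gives convergence to the solution set, and we read the theorem in that sense. Convergence to a single point is claimed below only where stated explicitly.

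### 2.3 Limitations of the existing theorem

For $\sigma$ uniform on $\{-1,1\}^d$, define
$$b_c(x):=\mathrm E[\delta_c(x,\sigma)\sigma],\qquad \kappa_c(x):=-\mathrm E[\delta_c(x,\sigma)].\tag{6}$$
The conditional mean of $g(t)$ is $b_{c(t)}(x(t))$. Theorem 1 rests on the locally uniform convergence $b_c\to\partial_xJ$ as $c\to0$. Two obstacles appear when $J$ is a minimum of smooth functions.

- Within distance $O(c)$ of a kink, $b_c$ can stay a fixed distance from the Clarke subdifferential, and the averaged dynamics can converge to a nonstationary point (Section 4.1).
- Clarke stationarity is too weak a goal. It allows an agent to stop halfway between two targets (Section 4.2).

## 3 Main results: the PBC law for minimum-type objectives

### 3.1 Overview

We use the stationary set
$$\mathbb S:=\{x:\ 0\in\partial^*J(x)\}.\tag{7}$$
No convex hull is taken, so $\mathbb S$ can be strictly smaller than the Clarke stationary set. For a $C^1$ function it is the usual stationary set.

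The analysis combines three observations. First, the bias of $b_c$ is controlled by $\kappa_c$, and $\kappa_c/c$ is essentially a lower bound for the divergence of $-b_c$. Thus the mean dynamics expands volume rapidly wherever it is biased. Second, away from $\mathbb S$, the random update excites every direction except possibly one of the form $e_i\pm e_j$. Along that direction the mean dynamics is almost noncontracting. Third, the entropy of the suitably smoothed state distribution can grow by only $O(\ln t)$ over a short block of steps. Rapid expansion can therefore occupy only a vanishing fraction of the block.

The tools have known origins. The use of bounded entropy to limit average volume expansion follows Ruelle [13]. The smoothing calculation is a discrete analogue of de Bruijn's identity [14], with a commutator in the style of DiPerna and Lions [15]. The treatment of the unexcited direction is related to the entropic Kneser–Poulsen inequality [16]. Minimum-type functions are semiconcave in the sense of [17], and the final passage from mean descent to convergence is standard [12, 18]. The new step is the averaging estimate in Theorem 3.

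### 3.2 Theoretical analysis: convergence

We replace (c1), (c2), and (c3') by the following conditions.

- **(d1)** $J(x)=\min_{\theta\in\Theta}f(x,\theta)$, where $\Theta$ is a compact metric space and $f$ and $\partial_xf$ are continuous on $\mathbb R^d\times\Theta$. For some orthogonal projection $P$ and some $\lambda>0$, we have $J(x)=J(Px)$, and $J(x)-\lambda\|Px\|^2$ is globally Lipschitz.
- **(d2)** Either (a) $J(\mathbb S)$ contains no interval of positive length, or (b) $J$ has a locally Lipschitz gradient and $\sum a(t)c(t)^2<\infty$.
- **(d3)** $a(t)/c(t)\to0$, $c(t)\ln^3t\to0$, and $\liminf_{t}t\,a(t)>0$. Both $a(t+1)/a(t)$ and $c(t+1)/c(t)$ are $1+O(1/t)$.

The projection $P$ accommodates translation-invariant tasks.

**Theorem 2 (Convergence for minimum-type objectives).** *Suppose that (d1), (d2), and (d3) hold. For every $x(0)$ and every finite $K\ge1$, with probability 1, the sequence $Px(t)$ is bounded, $J(x(t))$ converges, and*
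$$\operatorname{dist}(x(t),\mathbb S)\to0 .$$
*If $J$ is $C^1$, the same holds with (c3') in place of (d3).*

*Proof.* See Appendix B.

**Remark 2.** Conditions (c1) and (c3') imply (d1), with $P=I$ and a one-point $\Theta$, and also (d2)(b). Hence Theorem 2 contains Theorem 1. Alternative (b) is routine and is included for that purpose. Alternative (a) holds whenever $\Theta$ is finite and each $f(\cdot,\theta)$ is semialgebraic or $C^d$. Indeed, each value in $J(\mathbb S)$ is a critical value of some $f(\cdot,\theta)$ by (A.1) below, and Sard's theorem applies.

**Remark 3.** The gains used in [1] have the form
$$a(t)=\frac{a_0}{(t+t_v)^{a_p}},\qquad c(t)=\frac{c_0}{(t+t_v)^{c_p}},\qquad a_0,c_0,t_v>0.\tag{8}$$
They satisfy (d3) whenever $0<c_p<a_p\le1$. For general sequences, neither of (c3') and (d3) implies the other.

**Remark 4.** At even times, the BC law coincides with the PBC law for $K=1$ under matched gains [1]. This identity is algebraic and needs no smoothness. The following odd-time state lies at distance $\sqrt d\,c(t)\to0$, so Theorem 2 also applies to the BC law.

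The key estimate concerns blocks of
$$m(t):=\big\lceil c(t)\ln^2t\,/\,a(t)\big\rceil$$
steps. Let $\mathbb B_R:=\{x:\|Px\|\le R\}$. For $0<\gamma\le1$, let $\mathbb G_{R,\gamma}$ be the set of $x_0\in\mathbb B_R$ such that $\|p\|\ge\gamma$ whenever $\|x-x_0\|\le\gamma$ and $p\in\partial^*J(x)$.

**Theorem 3 (Vanishing of the average bias).** *Suppose that (d1) and (d3) hold, and fix $K$, $R$, and $\gamma$. As $t\to\infty$, uniformly in $x_0\in\mathbb G_{R,\gamma}$,*
$$\frac1{m(t)}\sum_{s=t}^{t+m(t)-1}\mathrm E\Big[\max_{p\in\partial^*J(x(s))}\big\|b_{c(s)}(x(s))-p\big\|\ \Big|\ x(t)=x_0\Big]\to0.\tag{9}$$

*Proof.* See Appendix C.

**Remark 5.** The starting point $x_0$ may lie exactly on a kink. No genericity or independence condition is imposed on the functions that attain the minimum there.

### 3.3 Theoretical analysis: achievement of coordination tasks

Because $\mathbb S$ involves no convex hull, Theorem 2 solves the main problem exactly for a class of nonconvex objectives.

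**Theorem 4 (Global achievement).** *Suppose that (d1) and (d3) hold, and that the functions $f(\cdot,\theta)$ are convex and share the same minimum value. Then (2) holds with probability 1 for every $x(0)$ and every finite $K\ge1$.*

*Proof.* See Appendix D.

We apply these results to the three tasks discussed in [1].

1. **Assignment.** For targets $y_1,\dots,y_N$, with $\pi$ ranging over permutations, let
$$J(x)=\min_\pi\sum_{i=1}^N\|x_i-y_{\pi(i)}\|^2.\tag{10}$$
2. **Rendezvous with formation selection.** For formations $y(\theta)\in\mathbb R^d$ that depend continuously on $\theta$ in a compact metric space $\Theta$, let
$$J(x)=\min_{\theta\in\Theta}\frac1{N^2}\sum_{i,j=1}^N\|x_i-x_j-y_i(\theta)+y_j(\theta)\|^2.\tag{11}$$
3. **Coverage.** For finitely many points $q_j\in\mathbb R^n$, let $J_{\rm obj}$ be a positive multiple of $\sum_j\min_i\|q_j-x_i\|^2$. Define $J$ by (5), with $\rho$ a nonnegative $C^1$ spline with finitely many polynomial pieces.

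**Proposition 5 (Three tasks).** *Under (d3), the following statements hold with probability 1 for every $x(0)$ and every finite $K\ge1$.*

1. *For assignment, $x(t)$ converges, and there is a permutation $\pi$ with $x_i(t)\to y_{\pi(i)}$ for all $i$.*
2. *For rendezvous, $J(x(t))\to0$. If $\Theta$ is finite and $\sum a(t)^2<\infty$, then $x(t)$ converges to a translate of one of the formations.*
3. *For coverage, $J(x(t))$ converges, and every limit point $x$ with $\|x\|<l_1$ is centroidal. That is, the points $q_j$ can be allocated to nearest agents so that each agent with a nonempty share is at the centroid of its share. If each $q_j$ has a unique nearest agent, then $x$ is a local minimizer.*

*Proof.* See Appendix D.

**Remark 6.** The first two tasks are run without the barrier (5), which they do not need. If it is added, it may create stationary points in $\|x\|\ge l_1$.

## 4 Analytical examples

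### 4.1 Failure of the averaged dynamics

Let one agent in $\mathbb R^3$ be asked to reach any of the targets $e_1,e_2,e_3$:
$$J(x)=\min_i\|x-e_i\|^2=\|x\|^2-2\max_ie_i^{\mathrm T}x+1 .$$
Write $\mathbf 1:=e_1+e_2+e_3$. The quantity $\max_ie_i^{\mathrm T}\sigma$ equals $1$ unless $\sigma=-\mathbf 1$. Therefore, for every $c>0$,
$$b_c(s\mathbf 1)=(2s-\tfrac12)\mathbf 1 .$$
The coordinates of this vector sum to $6s-3/2$, while those of every Clarke subgradient at $s\mathbf 1$ sum to $6s-2$.

Started on the diagonal, the averaged recursion $x(t+1)=x(t)-a(t)b_{c(t)}(x(t))$ converges to $\mathbf 1/4$, which is not Clarke stationary. From $x(0)=\mathbf 1/3$, it raises $J$ from $2/3$ to $11/16$. This recursion is the PBC law with $K=\infty$. For every finite $K$, by contrast, Theorem 4 gives $J(x(t))\to0$ from the same initial state.

### 4.2 Role of the one-sided difference

Let $d=1$, $J(x)=\min\{(x-1)^2,(x+1)^2\}$, and $x(0)=0$. The origin is a local maximizer. It is nevertheless Clarke stationary, and it is stationary for the log-sum-exp approximation of $J$. SPSA with exact central differences never leaves it. The origin is not in $\mathbb S=\{-1,1\}$, and the PBC law converges to a target with probability 1.

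## 5 Conclusion

Under (d1)–(d3), Theorem 2 extends the convergence of the PBC and BC laws from smooth objectives to minima of smooth functions, for every initial state. Theorem 3 identifies the mechanism: the randomness already present in the law removes the bias at kinks on time average. Theorem 4 and Proposition 5 give global achievement of assignment and formation selection.

The results are asymptotic, and the estimates are not uniform in $K$. For a general objective, a point of $\mathbb S$ need not be a local minimizer. Finite-time bounds, and the exclusion of centroidal configurations with ties, remain to be studied.

## Appendix A. Preliminary estimates

Call $\theta$ *active* at $x$ if $f(x,\theta)=J(x)$. If $J$ is differentiable at $x$ and $\theta$ is active, then $f(\cdot,\theta)-J$ has a minimum at $x$, so the two gradients agree. Passing to limits and using compactness of $\Theta$ gives
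$$\partial^*J(x)\subset\{\partial_xf(x,\theta):\theta\text{ active at }x\}.\tag{A.1}$$

**Localization.** Fix $R$. Replace $f(x,\theta)$ by $\chi(Px)f(Px,\theta)$, where $\chi\ge0$ is smooth, compactly supported, and equal to $1$ on the ball of radius $R+2$. This leaves $J$ unchanged on $\mathbb B_{R+2}$. When studying states in $\mathbb B_{R+1}$ with $c\sqrt d\le1$, we may thus assume that $\|\partial_xf\|\le\Gamma$ everywhere, and that $\partial_xf$ has a nondecreasing modulus of continuity $\omega$ in $x$, uniform in $\theta$. We work with this localized function in Appendices A and C.

By (A.1), for all $x$, $u$, and $p\in\partial^*J(x)$,
$$J(x+u)\le J(x)+p^{\mathrm T}u+\|u\|\,\omega(\|u\|).\tag{A.2}$$
Put $w:=\sqrt d\,\omega(c\sqrt d)$, which tends to $0$ with $c$. For $\|u\|\le\sqrt d$, (A.2) gives
$$\delta_c(x,u)\le p^{\mathrm T}u+w,\qquad J(x)\ge\tfrac12\big(J(x+cu)+J(x-cu)\big)-cw.\tag{A.3}$$

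**Blocks.** Under (d3), we have $1/t=O(a(t))$, so $m(t)/t\to0$. Hence, uniformly in $t\le s\le t+m(t)$,
$$\frac{a(s)}{a(t)}\to1,\qquad\frac{c(s)}{c(t)}\to1,\qquad m(t)a(t)\sim c(t)\ln^2t=o(1/\ln t).\tag{A.4}$$
A late block that starts in $\mathbb B_R$ therefore moves the state by $o(1)$, and the localization does not affect it.

Call a subspace $W\subset\mathbb R^d$ *admissible* if $W=\mathbb R^d$, or if $W=v^\perp$ with $v=(e_i\pm e_j)/\sqrt2$ and $i\ne j$.

**Lemma 6 (Bias and expansion).** *For all $x$ and $p\in\partial^*J(x)$,*
$$\|b_c(x)-p\|\le\sqrt d\,(\kappa_c(x)+w).\tag{A.5}$$
*For admissible $W$ and almost every $x$, the matrix $H_c(x):=-c\,\partial_xb_c(x)$ satisfies*
$$\operatorname{tr}(\Pi_WH_c(x))\ge\kappa_c(x)-\max_{\sigma\notin W}|\delta_c(x,\sigma)|-2w,\tag{A.6}$$
*where the maximum is over sign vectors and is $0$ if there are none. If $W=v^\perp$, then also*
$$v^{\mathrm T}H_c(x)v\ge-2w.\tag{A.7}$$

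*Proof.* By (A.3), $\Delta(\sigma):=p^{\mathrm T}\sigma+w-\delta_c(x,\sigma)$ is nonnegative. Its mean is $\kappa_c(x)+w$, and $p-b_c(x)=\mathrm E[\Delta(\sigma)\sigma]$. This proves (A.5).

For almost every $x$, the gradient $q_\sigma:=\partial_xJ(x+c\sigma)$ exists for all $\sigma$, and then $H_c(x)=-\mathrm E[\sigma q_\sigma^{\mathrm T}]$. Write $\sigma=\sigma_W+\sigma_\perp$ with $\sigma_W:=\Pi_W\sigma$. The first inequality in (A.3), applied at $x+c\sigma$, gives
$$-q_\sigma^{\mathrm T}\sigma_W\ge\delta_c(x,\sigma_\perp)-\delta_c(x,\sigma)-w,\qquad -q_\sigma^{\mathrm T}\sigma_\perp\ge\delta_c(x,\sigma_W)-\delta_c(x,\sigma)-w .$$
The means of the left sides are the left sides of (A.6) and (A.7). Since $W$ is admissible, the reflection $\sigma\mapsto\sigma_W-\sigma_\perp$ permutes the sign vectors.

If $\sigma\in W$, then $\delta_c(x,\sigma_\perp)=0$. Otherwise $\sigma_\perp\pm\sigma_W$ are sign vectors outside $W$, and the second inequality in (A.3) gives
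$$\delta_c(x,\sigma_\perp)\ge-\max_{\sigma'\notin W}|\delta_c(x,\sigma')|-w.$$
This proves (A.6). The same inequality, applied to the pair $\sigma_W\pm\sigma_\perp$, gives $\mathrm E[\delta_c(x,\sigma_W)]\ge\mathrm E[\delta_c(x,\sigma)]-w$. This proves (A.7). ∎

**Lemma 7 (Excited directions).** *There is $\varepsilon_0>0$, depending only on $d$, with the following property. Suppose that $\varepsilon>0$ and $w\le\varepsilon<\varepsilon_0\|p\|$ for some $p\in\partial^*J(x)$. Then*
$$W:=\operatorname{span}\{\sigma\in\{-1,1\}^d:|\delta_c(x,\sigma)|>\varepsilon\}$$
*is admissible, and $\mathrm E[\delta_c(x,\sigma)^2\sigma\sigma^{\mathrm T}]\succeq\varepsilon_0\varepsilon^2\Pi_W$.*

*Proof.* For any set of sign vectors, the sum of the matrices $\sigma\sigma^{\mathrm T}$ is positive definite on their span. There are finitely many such sets, which gives the matrix inequality for small $\varepsilon_0$.

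If $\sigma\notin W$, then $|\delta_c(x,\pm\sigma)|\le\varepsilon$, so $|p^{\mathrm T}\sigma|\le2\varepsilon$ by (A.3). If these vectors spanned $\mathbb R^d$, we would have $\|p\|\le C_d\varepsilon$ with $C_d$ depending only on $d$. This is excluded by taking $\varepsilon_0\le1/C_d$. Hence some $u\ne0$ is orthogonal to all sign vectors outside $W$.

Let $v\ne0$ be orthogonal to $W$. Then $(u^{\mathrm T}\sigma)(v^{\mathrm T}\sigma)=0$ for every sign vector. The functions $1$ and $\sigma_i\sigma_j$, $i<j$, are linearly independent on the cube, so in coordinates
$$u^{\mathrm T}v=0,\qquad u_iv_j+u_jv_i=0\quad(i\ne j).$$
If $v_i\ne0=u_i$, these equations force $u=0$. By symmetry, $u$ and $v$ have the same support. On that support the nonzero ratios $u_i/v_i$ are pairwise opposite, so it has at most two elements. The equation $u^{\mathrm T}v=0$ then forces exactly two elements $i,j$, with $v_i^2=v_j^2$.

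Thus $W^\perp$ is contained in the union of the finitely many lines $\mathbb R(e_i\pm e_j)$. It is therefore $\{0\}$ or one of these lines. ∎

## Appendix B. Proof of Theorem 2

We use Theorem 3, which is proved independently in Appendix C, and a standard noise estimate (cf. [18]).

**Lemma 8.** *Let $\zeta_j$ be uniformly bounded martingale differences. Let $\alpha_j>0$ be deterministic, with $\sum\alpha_j=\infty$ and either $\alpha_j\ln j\to0$ or $\sum\alpha_j^2<\infty$. With probability 1, for every $\varepsilon>0$, all large $i$, and all $k>i$,*
$$\Big|\sum_{j=i}^{k-1}\alpha_j\zeta_j\Big|\le\varepsilon\Big(1+\sum_{j=i}^{k-1}\alpha_j\Big).$$

*Proof.* If $\sum\alpha_j^2<\infty$, the martingale $\sum\alpha_j\zeta_j$ converges. In the other case, consider the sums that start at $i$ and have total weight $\sum\alpha_j\le2$. By the maximal Azuma–Hoeffding inequality, one of them exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-\varepsilon^2/(C\sup_{j\ge i}\alpha_j))$. This is summable in $i$. Apply the Borel–Cantelli lemma, and cut a longer sum into pieces of weight in $[1,2]$ and one remainder. ∎

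Under either (d3) or (c3'), the lemma applies with $\alpha_t=a(t)$.

**Step 1: Boundedness.** This step uses the original function $J$. Put $z:=Px(t)$, $V(t):=\|z\|^2$, and $\delta_k:=\delta_{c(t)}(x(t),\sigma^{(k)}(t))$. By (d1), $\delta_k-2\lambda z^{\mathrm T}\sigma^{(k)}(t)$ is bounded by a constant. Convexity of the squared norm and Young's inequality give a constant $C_1>0$ such that, for large $t$,
$$V(t+1)-V(t)\le\frac{a(t)}K\sum_{k}\big(-2\delta_kz^{\mathrm T}\sigma^{(k)}(t)+a(t)d\,\delta_k^2\big)\le a(t)\Big(C_1-\frac\lambda K\big(z^{\mathrm T}\sigma^{(1)}(t)\big)^2\Big).$$

Let $\iota(t)$ indicate that $\sigma^{(1)}(t)$ is the sign vector of $z$, with the sign of $0$ taken as $1$. This event has conditional probability $2^{-d}$, and on it $(z^{\mathrm T}\sigma^{(1)}(t))^2\ge V(t)$. Thus $\zeta(t):=2-2^{d+1}\iota(t)$ is a bounded martingale difference, and
$$V(t+1)\le V(t)+C_1a(t)(\zeta(t)-1)\quad\text{whenever }V(t)\ge V_0:=2^{d+1}KC_1/\lambda .$$

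By Lemma 8 with $\varepsilon=1/2$, every late stay above $V_0$ ends, and $V$ rises by at most $C_1/2$ during it. A new stay begins at a value at most $V_0+C_1a(t)$. With $R:=(V_0+C_1)^{1/2}$, we conclude that almost surely $x(t)\in\mathbb B_R$ for all large $t$. At those times, $\|x(t+1)-x(t)\|\le C_2a(t)$ for a constant $C_2$.

**Step 2: Descent over blocks.** Choose a large deterministic $t_0$. Under (d3), put $t_{j+1}:=t_j+m(t_j)$. If instead $J$ is $C^1$ and (c3') holds, put $t_{j+1}:=t_j+1$. In that case (9) holds with $m=1$, because $b_c\to\partial_xJ$ uniformly on $\mathbb B_R$. In both cases the weights $\alpha_j:=\sum_{s=t_j}^{t_{j+1}-1}a(s)$ satisfy the hypotheses of Lemma 8, by (A.4) or by (c3').

Let $\mathbb F\subset\mathbb B_R$ be closed, invariant under translation by $\ker P$, and disjoint from $\mathbb S$. The set $P\mathbb F$ is compact, $\partial^*J$ has a closed graph, and $\partial^*J(x)=\partial^*J(Px)$. Hence $\mathbb F\subset\mathbb G_{R,\gamma}$ for some $\gamma>0$.

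A late block starting in $\mathbb F$ stays within distance $\gamma$ of its starting point. For $s$ in such a block and $p\in\partial^*J(x(s))$, (A.2) gives
$$\mathrm E[J(x(s+1))-J(x(s))\mid x(s)]\le-a(s)\big(\gamma^2-\Gamma\|b_{c(s)}(x(s))-p\|-o(1)\big).$$
Summing and using (9) and (A.4), we obtain, for large $j$,
$$\mathrm E[J(x(t_{j+1}))-J(x(t_j))\mid x(t_j)]\le-\gamma^2\alpha_j/2\quad\text{if }x(t_j)\in\mathbb F .$$

If $x(t_j)\in\mathbb B_R$, let $\alpha_j\zeta_j$ be the increment of $J$ over block $j$ minus its conditional mean. Otherwise let $\zeta_j=0$. These are bounded martingale differences, and they do not depend on $\mathbb F$. By Lemma 8, the following holds on a single event of probability 1. For every such $\mathbb F$, every $\varepsilon>0$, and all large $i$,
$$J(x(t_k))\le J(x(t_i))+\varepsilon-\frac{\gamma^2}4\sum_{j=i}^{k-1}\alpha_j\quad\text{if }x(t_i),\dots,x(t_{k-1})\in\mathbb F.\tag{B.1}$$
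Fix a sample path satisfying (B.1) and the conclusion of Step 1. Within a block, both $x(t)$ and $J(x(t))$ change by $o(1)$.

**Step 3: Convergence of the objective.** Assume (d2)(a), and suppose that $J(x(t_j))$ does not converge. The set $J(\mathbb S\cap\mathbb B_R)$ is compact and contains no interval. Hence it misses some interval $[v_1,v_2]$, $v_1<v_2$, lying strictly between the lower and upper limits of $J(x(t_j))$. The sequence crosses this interval upward infinitely often, with increments tending to zero. This contradicts (B.1) for $\mathbb F=\{x\in\mathbb B_R:v_1\le J(x)\le v_2\}$ and $\varepsilon=(v_2-v_1)/2$.

Assume (d2)(b), and let $L$ be a Lipschitz constant of $\partial_xJ$ on $\mathbb B_{R+1}$. For large $t$ we have $Ld\,a(t)\le1$ and $|\delta_k-\partial_xJ(x(t))^{\mathrm T}\sigma^{(k)}(t)|\le Ld\,c(t)/2$. Therefore
$$J(x(t+1))-J(x(t))\le\frac{a(t)}K\sum_k\Big(-\frac{\delta_k^2}2+\frac{Ld\,c(t)}2|\delta_k|\Big)\le\frac{L^2d^2}8a(t)c(t)^2 .$$
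The right side is summable and $J$ is bounded on $\mathbb B_R$, so $J(x(t))$ converges.

**Step 4: Limit points.** Suppose that $Px(t_j)$ has a limit point $z\notin\mathbb S$. Choose $r>0$ such that $\mathbb F:=\{x\in\mathbb B_R:\|Px-z\|\le2r\}$ misses $\mathbb S$. For infinitely many $i$, we have $\|Px(t_i)-z\|\le r$. For such a large $i$, let $k$ be the first index with $\sum_{j=i}^{k-1}\alpha_j\ge r/C_2$.

Then $x(t_i),\dots,x(t_{k-1})\in\mathbb F$, and (B.1) shows that $J$ falls by at least $\gamma^2r/(8C_2)$. This contradicts Step 3. Since $\mathbb S$ is invariant under translation by $\ker P$, it follows that $\operatorname{dist}(x(t),\mathbb S)\to0$. ∎

## Appendix C. Proof of Theorem 3

Write $a=a(t)$, $c=c(t)$, $m=m(t)$, $\eta:=a/c$, and $D:=d+1$. Then $\eta\to0$. For large $t$, we also have $\eta\ge1/t$, $m\le t$, and $\eta m\ge\ln^2t$.

Constants $C$ do not depend on $t$, on $x_0$, or on the parameters $h$ and $\varepsilon$ below. The symbol $o(1)$ denotes a deterministic quantity that tends to zero as $t\to\infty$, uniformly in $x_0$, for fixed $h$ and $\varepsilon$. The Gaussian variables below are used only in the analysis.

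**Step 1: Rescaling.** We rescale the state and append a slow clock:
$$X_k:=\Big(\frac{x(t+k)-x_0}c,\ k\eta\sqrt c\Big)\in\mathbb R^D,\qquad0\le k\le m .$$
Let $\hat a,\hat c:\mathbb R\to\mathbb R$ take the values $a(t+k)/a$ and $c(t+k)/c$ at the points $k\eta\sqrt c$. Extend them affinely between these points and as constants outside. By (A.4), both equal $1+o(1)$. By (d3), their Lipschitz constants are at most $C/(t\eta\sqrt c)\le C\sqrt c$.

For $z=(y,\tau)\in\mathbb R^d\times\mathbb R$, put
$$\delta(z,\sigma):=\delta_{c\hat c(\tau)}(x_0+cy,\sigma),\qquad\kappa(z):=-\mathrm E[\delta(z,\sigma)],$$
$$\xi(z):=\Big(-\frac{\hat a(\tau)}K\sum_{l=1}^K\delta(z,\sigma^{(l)})\sigma^{(l)},\ \sqrt c\Big),\qquad\beta(z):=\mathrm E[\xi(z)],\qquad A(z):=\mathrm E[\xi(z)\xi(z)^{\mathrm T}].$$
Then $X_{k+1}=X_k+\eta\,\xi(X_k)$, with fresh signs at each step. The function $y\mapsto J(x_0+cy)/c$ is $\Gamma$-Lipschitz. Hence $\delta,\kappa,\xi,\beta,A$ are bounded by $C$ and are $C$-Lipschitz in $z$, and $\beta$ is $C\sqrt c$-Lipschitz in $\tau$.

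Let $k^*$ be uniform on $\{0,\dots,m\}$ and independent of the chain, and put $X:=X_{k^*}$. By (A.5), it suffices to prove that, for each small $\varepsilon>0$,
$$\mathrm E[\kappa(X)]\le C\varepsilon+o(1).\tag{C.1}$$

**Step 2: Entropy balance.** Fix $h\in(0,1]$ and put $r:=h\sqrt\eta$. Let $Z:=X+rU$, where $U$ is an independent standard Gaussian vector. Let $\mu_r$ be the density of $Z$, and put $S_r:=-\partial\ln\mu_r$. Since $X$ takes finitely many values, $S_r$ is smooth and has at most linear growth. Differentiating the Gaussian mixture gives
$$S_r(Z)=\mathrm E[U\mid Z]/r,\qquad\mathrm E\|S_r(Z)\|^2\le D/r^2.\tag{C.2}$$
We claim that
$$\mathrm E[S_r(Z)^{\mathrm T}\beta(X)]+\frac\eta2\,\mathrm E[S_r(Z)^{\mathrm T}A(Z)S_r(Z)]\le o(1).\tag{C.3}$$

Define $\psi(z):=-\mathrm E[\ln\mu_r(z+rU)]$, $G(z):=(\mathrm E\|S_r(z+rU)\|^2)^{1/2}$, and
$$\mathcal L\psi(z):=\frac1\eta\mathrm E[\psi(z+\eta\xi(z))-\psi(z)]=\int_0^1\mathrm E\big[\xi(z)^{\mathrm T}\partial\psi(z+s\eta\xi(z))\big]\,ds .$$
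Shifting the Gaussian variable gives
$$\partial\psi(z+ru)=\mathrm E\big[S_r(z+rU)\,e^{u^{\mathrm T}U-\|u\|^2/2}\big].$$
For $\|u\|\le1$, the exponential has $L^2$ norm at most $2$. Its $L^2$ distance from $1+u^{\mathrm T}U$ is $(e^{\|u\|^2}-1-\|u\|^2)^{1/2}\le\|u\|^2$. Taking $u=s\eta\xi(z)/r$, which is $o(1)$, yields $|\mathcal L\psi|\le CG$ and
$$\Big|\mathcal L\psi(z)-\mathrm E\Big[S_r(z+rU)^{\mathrm T}\Big(\beta(z)+\frac\eta{2r}A(z)U\Big)\Big]\Big|\le C\frac{\eta^2}{r^2}G(z).$$

Set $z=X$ and take expectations. By (C.2), the error is at most $C\eta^2/r^3=o(1)$. Replacing $A(X)$ by $A(Z)$ costs at most $C\eta/r=o(1)$. After this replacement, conditioning on $Z$ turns $U$ into $rS_r(Z)$. Thus the left side of (C.3) equals $\mathrm E[\mathcal L\psi(X)]+o(1)$.

By the Markov property,
$$\mathrm E[\mathcal L\psi(X)]=\frac{\mathrm E[\psi(X_m)]-\psi(X_0)}{\eta(m+1)}+\mathrm E\big[\mathcal L\psi(X)\,1_{\{k^*=m\}}\big].$$
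By Cauchy–Schwarz, the last term is at most $C/(r\sqrt m)\le C/(h\ln t)$.

Since $\mu_r\le(2\pi r^2)^{-D/2}$, we have $-\psi(X_0)\le C\ln t$ for large $t$. Also, $(m+1)\mu_r$ dominates the density of $X_m+rU$. Hence $\mathrm E[\psi(X_m)]$ is at most $\ln(m+1)$ plus the differential entropy of $X_m+rU$. The Gaussian maximizes entropy for a given second moment, and $\|X_m\|\le C\eta m\le Ct$, so
$$\mathrm E[\psi(X_m)]\le\ln(m+1)+\frac D2\ln\Big(\frac{2\pi e}D\,\mathrm E\|X_m+rU\|^2\Big)\le C\ln t .$$
As $\eta m\ge\ln^2t$, this proves (C.3).

Because $U$ is centered and independent of $X$,
$$\mathrm E[S_r(Z)^{\mathrm T}\beta(X)]=\frac1r\,\mathrm E\big[(U-\mathrm E[U\mid Z])^{\mathrm T}(\beta(Z)-\beta(X))\big]\ge-C.\tag{C.4}$$
Combining (C.3), (C.4), and $A\succeq0$ gives, for large $t$,
$$\mathrm E[S_r(Z)^{\mathrm T}\beta(X)]\le o(1),\qquad\mathrm E[S_r(Z)^{\mathrm T}A(Z)S_r(Z)]\le C/\eta.\tag{C.5}$$

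**Step 3: Two smoothing scales.** Fix $0<\varepsilon<\min\{\varepsilon_0\gamma,1/2\}$. With independent standard Gaussian vectors $U_1$ and $U$, now put
$$r_1:=\varepsilon^3\sqrt\eta,\qquad r_2:=\varepsilon^2\sqrt\eta,\qquad Z_1:=X+r_1U_1,\qquad Z:=Z_1+r_2U .$$
Step 2 applies to $Z_1$ with radius $r_1$, and to $Z$ with radius $r=(r_1^2+r_2^2)^{1/2}$. Moreover, $S_r(Z)=\mathrm E[U\mid Z]/r_2$.

In the first inequality of (C.5), replacing $\beta(X)$ by $\beta(Z_1)$ costs at most $Cr_1/r_2=C\varepsilon$. The identity in (C.4), with $(Z_1,r_2)$ in place of $(X,r)$, then gives
$$\mathrm E[T(Z)]\le C\varepsilon+o(1),\tag{C.6}$$
where
$$T(z):=\operatorname{tr}\operatorname{Cov}\big(U,\Phi_z(U)\mid Z=z\big),\qquad\Phi_z(u):=\frac{\beta(z)-\beta(z-r_2u)}{r_2}.$$
The map $\Phi_z$ is $C$-Lipschitz, vanishes at $0$, and has zero clock component. Put $M(z):=D+\mathrm E[\|U\|^2\mid Z=z]$. Then $|T|\le CM$ and $\mathrm E[M(Z)^2]\le C$.

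Call $z=(y,\tau)$ *good* if $c\|y\|\le\gamma$. Since $c\|X\|\le Cam=o(1)$, the point $Z$ is good with probability $1-o(1)$. For good $z$ and large $t$, Lemma 7 applies at $x_0+cy$ with perturbation size $c\hat c(\tau)$. Let $W(z)\subset\mathbb R^d\times\{0\}$ be the resulting admissible subspace. For other $z$, put $W(z):=\{0\}$.

The second moment of an average of $K$ independent copies of a variable is at least $1/K$ times the second moment of one copy. Separating the clock component by $(s+s')^2\ge s^2/2-s'^2$, we obtain from Lemma 7 that
$$u^{\mathrm T}A(z)u\ge C^{-1}\varepsilon^2\|\Pi_{W(z)}u\|^2-c\|u\|^2\qquad(u\in\mathbb R^D).\tag{C.7}$$

Define
$$I(z):=r_2^2\,\mathrm E\big[\|\Pi_{W(z)}S_{r_1}(Z_1)\|^2\mid Z=z\big].$$
We have $\|A(Z)-A(Z_1)\|\le Cr_2\|U\|$, and $U$ is independent of $Z_1$. Using (C.7), and then (C.2) and (C.5) at radius $r_1$, we get
$$\mathrm E[I(Z)]\le\frac{Cr_2^2}{\varepsilon^2}\Big(\frac1\eta+\frac{r_2+c}{r_1^2}\Big)\le C\varepsilon^2+o(1).\tag{C.8}$$

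**Step 4: A lower bound for $T$.** We use the following consequence of Talagrand's transport inequality [19] and Gross's logarithmic Sobolev inequality [20]. Suppose that $Y$ has a smooth positive density $q$ relative to a standard Gaussian measure. Then $Y$ can be coupled with a standard Gaussian vector $Y'$ so that
$$\mathrm E\|Y-Y'\|^2\le2\,\mathrm E[\ln q(Y)]\le\mathrm E\|\partial\ln q(Y)\|^2.\tag{C.9}$$

Fix a good $z$, write $W=W(z)$, and work conditionally on $Z=z$. Relative to the standard Gaussian measure, $U$ has density proportional to $\mu_{r_1}(z-r_2u)$. Its logarithmic gradient is $r_2S_{r_1}(z-r_2u)$.

Apply (C.9) to the conditional law of $\Pi_WU$ given $\Pi_{W^\perp}U$, where the complement is taken in $\mathbb R^D$. This produces a vector $\tilde U$ such that:

- $\Pi_{W^\perp}\tilde U=\Pi_{W^\perp}U$;
- $\Pi_W\tilde U$ is standard Gaussian on $W$ and independent of $\Pi_{W^\perp}\tilde U$;
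- $\mathrm E\|U-\tilde U\|^2\le I(z)$.

In particular, $\tilde U$ has a Lebesgue density and $\mathrm E\|\tilde U\|^2\le M(z)$. By Cauchy–Schwarz,
$$T(z)\ge\operatorname{tr}\operatorname{Cov}(\tilde U,\Phi_z(\tilde U))-C\sqrt{I(z)M(z)}.\tag{C.10}$$
We split this trace into its parts along $W$, along the unexcited direction $v$ if there is one, and along the clock. The clock part is zero.

*The part along $W$.* By Gaussian integration by parts, this part equals $\mathrm E[\operatorname{tr}(\Pi_W\,\partial\beta(z-r_2\tilde U))]$. At almost every point $(y',\tau')$, the spatial block of $\partial\beta$ is
$$\frac{\hat a(\tau')}{\hat c(\tau')}\,H_{c\hat c(\tau')}(x_0+cy').$$
The matrix $H$ is bounded and the prefactor is $1+o(1)$. Apply (A.6) with the fixed subspace $W$. The functions $\kappa$ and $\delta$ are $C$-Lipschitz, and $|\delta(z,\sigma)|\le\varepsilon$ for $\sigma\notin W$. Hence this part is at least
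$$\kappa(z)-\varepsilon-Cr_2\,\mathrm E\|\tilde U\|-o(1)\ \ge\ \kappa(z)-\varepsilon-o(1)M(z).$$

*The part along $v$.* Put $\varphi:=v^{\mathrm T}\Phi_z$. By (A.7), the derivative of $\varphi$ along $v$ is at least $-o(1)$ almost everywhere. Since $\varphi$ is Lipschitz, the integrated bound holds on every line parallel to $v$. In the clock variable, $\varphi$ is $C\sqrt c$-Lipschitz. Consequently,
$$v^{\mathrm T}(u-u')\,(\varphi(u)-\varphi(u'))\ge-o(1)\|u-u'\|^2\quad\text{whenever }\Pi_Wu=\Pi_Wu' .$$
Form $\tilde U'$ from $\tilde U$ by keeping its $W$ component and independently resampling its $W^\perp$ component. Then $v^{\mathrm T}\tilde U'$ is independent of $\tilde U$, and $v^{\mathrm T}\tilde U$ is independent of $\tilde U'$. Therefore
$$\operatorname{Cov}(v^{\mathrm T}\tilde U,\varphi(\tilde U))=\tfrac12\,\mathrm E\big[v^{\mathrm T}(\tilde U-\tilde U')\,(\varphi(\tilde U)-\varphi(\tilde U'))\big]\ge-o(1)M(z).$$

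Substituting both bounds into (C.10) shows that, for every good $z$,
$$T(z)\ge\kappa(z)-\varepsilon-C\sqrt{I(z)M(z)}-o(1)M(z).\tag{C.11}$$

**Step 5: Conclusion.** Integrate (C.11) against the law of $Z$. The points that are not good contribute $o(1)$ to both $\mathrm E[T(Z)]$ and $\mathrm E[\kappa(Z)]$, because $\mathrm E[M(Z)^2]\le C$ and $\kappa$ is bounded. By (C.6), (C.8), and Cauchy–Schwarz,
$$\mathrm E[\kappa(Z)]\le C\varepsilon+o(1).$$
Since $\kappa$ is $C$-Lipschitz and $\mathrm E\|Z-X\|=o(1)$, this gives (C.1). Letting $t\to\infty$ and then $\varepsilon\to0$ proves (9). ∎

## Appendix D. Proofs of Theorem 4 and Proposition 5

**Theorem 4.** The common minimum value of the functions $f(\cdot,\theta)$ equals $\min J$. If $x\in\mathbb S$, then (A.1) gives an active $\theta$ with $\partial_xf(x,\theta)=0$. By convexity, $J(x)=f(x,\theta)=\min J$. Thus (d2)(a) holds. By Theorem 2, $J(x(t))=J(Px(t))$ converges, and the bounded sequence $Px(t)$ has a limit point in $\mathbb S$. This proves (2). ∎

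**Proposition 5, assignment.** The function $J(x)-\|x\|^2$ is a minimum of finitely many affine functions, so (d1) holds with $P=I$ and $\lambda=1$. Each function in the minimum (10) is convex with minimum value $0$. By Theorem 4, $J(x(t))\to0$. The zero set of $J$ is finite and the steps tend to zero, so $x(t)$ converges to one of its points.

**Rendezvous.** Let $P$ subtract the centroid of the agents from each position. Then
$$J(x)=\min_\theta\frac2N\|P(x-y(\theta))\|^2 .$$
Since $y(\theta)$ is bounded, (d1) holds with $\lambda=2/N$. Theorem 4 gives $J(x(t))\to0$.

If $\Theta$ is finite, $Px(t)$ converges to one of the points $Py(\theta)$, as in the assignment case. Near that point $J$ is a single quadratic. For a quadratic, $b_c=\partial_xJ$, because the odd moments of $\sigma$ vanish. Hence $(I-P)b_{c(t)}(x(t))=0$ for large $t$. The increments of $(I-P)x(t)$ therefore eventually equal
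$$-a(t)(I-P)\big(g(t)-b_{c(t)}(x(t))\big)\,1_{\{x(t)\in\mathbb B_R\}},$$
with $R$ as in Appendix B. If $\sum a(t)^2<\infty$, these are the increments of an $L^2$-bounded martingale. Thus $(I-P)x(t)$ converges as well.

**Coverage.** The function $J_{\rm obj}$ is the minimum of finitely many convex quadratics, one for each allocation of the points $q_j$ to agents. Since $\rho\ge0$, the function $J$ is a minimum of finitely many semialgebraic $C^1$ functions. It equals $\|x\|^2$ outside a ball, so (d1) holds with $P=I$. A semialgebraic $C^1$ function has finitely many critical values, so (d2)(a) follows from (A.1). Theorem 2 therefore applies.

At a limit point with $\|x\|<l_1$, (A.1) gives an active allocation whose quadratic has zero gradient. This is the centroid condition. If all nearest agents are unique, $J$ coincides with that convex quadratic near $x$, and $x$ is a local minimizer. ∎
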